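# A short proof of a stability guarantee for constrained switching linear systems with noisy observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banse, Wang and Jungers bound the constrained joint spectral radius of an unknown switching linear system from uniformly sampled trajectories with bounded, absolutely continuous noise. We give a short, self-contained proof of their bound. A parameter count replaces the theory of essential sets and the non-degeneracy analysis. One singular vector replaces the convex-hull argument.

We use the violation level supplied by the result that they invoke, and show that their printed formula for it, read literally, makes the theorem false. We also fix a tie-breaking rule. The bound then holds with confidence $1-\beta$ when its maximum runs over all edges, which is the form their argument supports. For the maximum over observed edges only, we obtain confidence $1-\beta$ minus an explicit term, or $1-\beta$ with a slightly larger violation level.

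## 1 Introduction

Many control loops change their dynamics in response to discrete events, such as the loss of a packet. When each mode is linear and a labeled graph prescribes the admissible sequences of modes, one speaks of a *constrained switching linear system* (CSLS). Such a system is asymptotically stable exactly when its *constrained joint spectral radius* (CJSR) is less than one [6]. The CJSR can be bounded by attaching a quadratic norm to each node of the graph [9].

If the matrices are unknown, the norms can be fitted to sampled trajectories. Kenanian et al. [8] derived probabilistic guarantees in this way for arbitrary switching, and Berger et al. [2] sharpened them. Banse, Wang and Jungers [1, Theorem 1] extended the guarantee to constrained switching and noisy data. Their proof has three ingredients:

- the chance-constrained theorem of [2], which rests on a bound for essential sets proved with normal cones and Carathéodory's theorem;
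- a proof that the sampled program is non-degenerate;
- the geometry of [8], which transports the violating set to a sphere, takes the convex hull of its complement, and uses an extremal property of caps to inscribe a ball in it.

Vuille et al. [10] recently improved the treatment of noise for arbitrary switching. They import the probabilistic estimate from [1] and adapt the geometry from [8].

**Contributions.** We prove the guarantee without quoting any of these ingredients. Let $d$ be the number of free entries in the fitted matrices.

1. The fitted rate and the matrices, taken up to a common scale, have $d$ parameters. Since the noise has a density, no $d+1$ constraints can be tight together.
2. Hence the $d$ samples with the largest expansion ratios determine the solution. Counting the possible positions of these samples gives an exact beta law.
3. If an edge expands more than the bound allows, a cone around its top singular vector consists of violated constraints. One change of variables bounds the measure of this cone.

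The moment computation in step 2 is due to Campi and Garatti [5]; see also [2, 3, 4]. Ranking the samples by their ratios is close to the ball-solutions of [5], and replaces the auxiliary labels of [2, 3]. The singular-vector inequality in step 3 is classical in randomized norm estimation [7], and the constants $\kappa$ and $\delta$ come from [8]. The simplification lies in the general-position argument of step 1 and in the direct use of the cone in step 3.

The statement in [1] needs care on three points: the formula for the violation level, the uniqueness of the optimizer, and the edges that were never observed. Remark 1 compares it with our Theorem 1 and says what we do not prove.

**Outline.** Section 2 recalls the model. Section 3 contains the main theorem and its proof. Section 4 treats observations of continuous states only. Appendix A gives a counterexample to the literal formula in [1].

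**Notations.** We write $[N]=\{1,\dots,N\}$ and $\|x\|_P=\sqrt{x^TPx}$. The unit sphere and unit ball of $\mathbb R^n$ are $\mathbb S$ and $\mathbb B$, and $n\ge2$ throughout. The regularized incomplete beta function $\Phi(\cdot\,;a,b)$ is the distribution function of the $\mathrm{Beta}(a,b)$ law.

## 2 Preliminaries

A CSLS consists of matrices $\mathcal A=\{A_1,\dots,A_m\}\subset\mathbb R^{n\times n}$ and a finite directed graph $\mathcal G$, with node set $\mathcal U$ and edge labels in $[m]$. Let $\mathcal L_k$ be the set of label sequences of paths of length $k$. The CJSR is
$$\rho(\mathcal G,\mathcal A)=\lim_{k\to\infty}\ \max_{(\sigma_1,\dots,\sigma_k)\in\mathcal L_k}\|A_{\sigma_k}\cdots A_{\sigma_1}\|^{1/k}.$$

Fix a length $l\ge1$, and let $\mathcal E$ be the edge set of the $l$-product lift [9]. An edge $e\in\mathcal E$ represents a path of length $l$ from $s(e)$ to $t(e)$, and $A_e$ is the product of the matrices along that path. For a tuple $P=(P_u)_{u\in\mathcal U}$ of positive definite matrices, put
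$$\gamma_e(P)=\max_{x\ne0}\frac{\|A_ex\|_{P_{t(e)}}}{\|x\|_{P_{s(e)}}}.$$
A path of length $kl$ splits into $k$ lifted edges, so its product has norm at most a constant times $(\max_e\gamma_e(P))^k$. This gives the usual Lyapunov bound
$$\rho(\mathcal G,\mathcal A)^l\le\max_{e\in\mathcal E}\gamma_e(P).\tag{1}$$

For a positive definite matrix $Q$ and for $0<y<1/2$, define
$$\kappa(Q)=\sqrt{\frac{\det Q}{\lambda^{\min}(Q)^n}}\ \ge 1,\qquad \delta(y)=\sqrt{1-\Phi^{-1}\!\left(2y;\tfrac{n-1}2,\tfrac12\right)}.$$
For $y\ge1/2$ we set $\delta(y)=0$, and a bound with this denominator is $+\infty$.

Let $\mu^x$ be the uniform probability measure on $\mathbb S$. Under $\mu^x$, for any unit vector $a$, the variable $1-(a^Tx)^2$ has law $\mathrm{Beta}(\frac{n-1}2,\frac12)$. Therefore
$$\mu^x\{x:\ |a^Tx|\ge\delta(y)\}=2y\qquad(0<y<1/2).\tag{2}$$

## 3 Stability guarantees from hybrid states

### 3.1 Problem formulation

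A *sample* is a triple $\xi=(x,e,w)$ with independent components. The state $x$ is uniform on $\mathbb S$, the edge $e$ is uniform on $\mathcal E$, and the noise $w$ satisfies $\|w\|\le W$. Let $\pi$ be the law of $\xi$. We draw $N$ independent samples $\xi_i=(x_i,e_i,w_i)$ and observe $x_i$, $s(e_i)$, $t(e_i)$ and $y_i=A_{e_i}x_i+w_i$. As in [1], the following is a standing assumption.

**Assumption 1.** The law of $w$ is absolutely continuous with respect to Lebesgue measure on $\mathbb R^n$.

Fix $C\ge\sqrt n$. Let $\mathcal X$ be the compact convex set of tuples $P=(P_u)_{u\in\mathcal U}$ of symmetric matrices with $P_u\succeq I$ and $\|P_u\|_F\le C$. It lies in a space of dimension
$$d=|\mathcal U|\,n(n+1)/2,$$
and we assume $N\ge d$. For a sample $\xi$ and a nonempty set $J\subseteq[N]$, define
$$q(\xi,P)=\frac{\|A_ex+w\|_{P_{t(e)}}}{\|x\|_{P_{s(e)}}},\qquad f_J(P)=\max_{i\in J}q(\xi_i,P).$$
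The *sampled program* for $J$ minimizes over $P\in\mathcal X$, in lexicographic order, the cost
$$\Big(f_J(P),\ \max_u\|P_u\|_F,\ \sum_u\|P_u\|_F^2\Big).\tag{3}$$
For $J=[N]$, the first two entries give the program of [1]. The third only breaks ties.

A minimizer exists by compactness. After squaring, each inequality $q(\xi_i,P)\le\tau$ is linear in $P$, and so is its strict version. The last two entries of (3) are convex, the third strictly so. It follows that the minimizer is unique, and that:

> $(*)$ If $P'$ has smaller cost than $P$, then so does every point of the segment $(P,P']$.

Denote the minimizer by $P^J$. It is a semialgebraic function of the data, so the events below are measurable. Write $P^*=P^{[N]}$, and define $\lambda^*\ge0$ by $(\lambda^*)^l=f_{[N]}(P^*)$. The problem is to bound the CJSR in terms of $\lambda^*$ and $P^*$.

### 3.2 Results

We begin with the parameter count.

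**Lemma 1.** *Almost surely, there is no $P\in\mathcal X$ for which $d+1$ of the numbers $q(\xi_i,P)$ are equal.*

*Proof.* It suffices to consider the indices $1,\dots,d+1$. Write $y_i=r_iz_i$ with $r_i>0$ and $z_i\in\mathbb S$, and condition on all $x_i,e_i,z_i$. By Assumption 1, the vector $(r_1,\dots,r_{d+1})$ then has a density. If the $d+1$ ratios have the common value $\tau$, then
$$r_i=\tau\,\frac{\|x_i\|_{P_{s(e_i)}}}{\|z_i\|_{P_{t(e_i)}}},\qquad i=1,\dots,d+1.$$
The right side is unchanged when $P$ is rescaled, so we may normalize $\sum_u\operatorname{tr}P_u=1$. With $\tau$ real and the $P_u$ positive definite, the pair $(\tau,P)$ then ranges over an open subset of a $d$-dimensional affine space. The image of such a set under a smooth map to $\mathbb R^{d+1}$ has measure zero. ∎

**Definition 1.** For $J\subseteq[N]$ with $|J|=d$, let
$$H_J=\Big\{\xi:\ q(\xi,P^J)\ge\min_{i\in J}q(\xi_i,P^J)\Big\},\qquad v_J=\pi(H_J).$$
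We say that $J$ *leads* if no $\xi_j$ with $j\in[N]\setminus J$ belongs to $H_J$.

**Proposition 1.** *For each fixed $J$ of size $d$, the variable $v_J$ has density $d\,t^{d-1}$ on $[0,1]$. Almost surely exactly one set $J$ leads. For that set, $P^J=P^*$ and $v_J$ has law $\mathrm{Beta}(d,N-d+1)$.*

*Proof.* (i) *At most one set leads.* If $J$ leads, then $f_{[N]}\ge f_J$ everywhere, with equality at $P^J$. Hence $P^J=P^*$. The ratios $q(\xi_i,P^*)$ with $i\in J$ are thus strictly larger than all the others, and this determines $J$.

(ii) *Some set leads.* Let $T$ be the set of indices at which $q(\xi_i,P^*)$ is largest. By Lemma 1, $|T|\le d$. If $J\supseteq T$, then $f_J=f_{[N]}$ near $P^*$. So $P^*$ is a local minimizer of the program for $J$, and $(*)$ gives $P^J=P^*$.

For any fixed nonempty $S\subseteq[N]$, condition on the samples in $S$. The numbers $q(\xi_j,P^S)$, $j\notin S$, are then independent, and they have no atoms by Assumption 1. So they are almost surely distinct, simultaneously for all $S$. Taking $S=T$ shows that the ratios at $P^*$ have no ties outside $T$. The indices of the $d$ largest ratios therefore form a set $J\supseteq T$ whose ratios strictly exceed the rest. Since $P^J=P^*$, this set leads.

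(iii) *The law.* Given its own samples, a fixed set $J$ leads with probability $(1-v_J)^{N-d}$. Summing over $J$ gives
$$\binom Nd\,\mathbb E\big[(1-v_{[d]})^{N-d}\big]=1\qquad\text{for every }N\ge d.$$
The law of $v_{[d]}$ does not depend on $N$, so these identities specify all its moments. The density $d\,t^{d-1}$ satisfies the same identities, and moments determine a law on $[0,1]$. Thus $v_{[d]}$ has this density. For the leading set, $v_J$ consequently has density $\binom Nd(1-t)^{N-d}\,d\,t^{d-1}$, which is that of $\mathrm{Beta}(d,N-d+1)$. ∎

We turn to the geometry. For $\varepsilon\in(0,1)$ and $e\in\mathcal E$, define as in [1]
$$\overline\rho_e=\frac{(\lambda^*)^l+W\sqrt{\lambda^{\max}(P^*_{t(e)})\big/\lambda^{\min}(P^*_{s(e)})}}{\delta\big(\varepsilon\,|\mathcal E|\,\kappa(P^*_{s(e)})/2\big)}.\tag{4}$$

**Lemma 2.** *If $\gamma_e(P^*)>\overline\rho_e$ for some $e\in\mathcal E$, then $\pi\{\xi:\ q(\xi,P^*)>(\lambda^*)^l\}\ge\varepsilon$.*

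*Proof.* Write $Q=P^*_{s(e)}$, $R=P^*_{t(e)}$, $L=Q^{1/2}$ and $\gamma=\gamma_e(P^*)$. Let $h$ be the denominator in (4). It is positive because $\overline\rho_e$ is finite.

Let $a$ be a unit top right singular vector of $R^{1/2}A_eL^{-1}$. Then $\|A_ex\|_R\ge\gamma\,|a^TLx|$ for all $x$. Consider the cone $K=\{z:\ |a^Tz|\ge h\|z\|\}$. If $x\in\mathbb S\cap L^{-1}K$ and $\|w\|\le W$, then
$$\frac{\|A_ex+w\|_R}{\|x\|_Q}\ \ge\ \gamma h-W\sqrt{\frac{\lambda^{\max}(R)}{\lambda^{\min}(Q)}}\ >\ (\lambda^*)^l.$$
The ellipsoid $L\mathbb B$ contains the ball $\sqrt{\lambda^{\min}(Q)}\,\mathbb B$. Together with (2), this gives
$$\mu^x(\mathbb S\cap L^{-1}K)=\frac{\operatorname{vol}(K\cap L\mathbb B)}{\det L\cdot\operatorname{vol}\mathbb B}\ \ge\ \frac{\operatorname{vol}(K\cap\mathbb B)}{\kappa(Q)\operatorname{vol}\mathbb B}=\varepsilon\,|\mathcal E|.$$
The edge $e$ is drawn with probability $1/|\mathcal E|$, independently of $x$, and the claim follows. ∎

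For $\beta\in(0,1)$, let $\varepsilon(\beta,N)=\Phi^{-1}(1-\beta;\,d,\,N-d+1)$. Equivalently, $\varepsilon(\beta,N)$ is the solution of
$$\sum_{j=0}^{d-1}\binom Nj\varepsilon^j(1-\varepsilon)^{N-j}=\beta.\tag{5}$$

**Theorem 1.** *Consider a CSLS sampled as in Section 3.1, under Assumption 1, with $N\ge d$. Let $\beta\in(0,1)$, and define $\overline\rho_e$ by (4) with $\varepsilon=\varepsilon(\beta,N)$.*

*(a) With probability at least $1-\beta$, every $e\in\mathcal E$ satisfies $\gamma_e(P^*)\le\overline\rho_e$, and hence*
$$\rho(\mathcal G,\mathcal A)\le\max_{e\in\mathcal E}\ \overline\rho_e^{\,1/l}.$$

*(b) The bound over the observed edges,*
$$\rho(\mathcal G,\mathcal A)\le\max_{i\in[N]}\ \overline\rho_{e_i}^{\,1/l},\tag{6}$$
*holds with probability at least $1-\beta-\eta$, where $\eta=\binom Nd\varepsilon^d(1-1/|\mathcal E|)^{N-d}$. If $N>d$ and one uses $\varepsilon=\Phi^{-1}(1-\beta;\,d+1,\,N-d)$ instead, then (6) holds with probability at least $1-\beta$.*

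*Proof.* (a) By Proposition 1, with probability $1-\beta$ the leading set $J$ has $v_J<\varepsilon$. The set $H_J$ contains every $\xi$ with $q(\xi,P^*)>(\lambda^*)^l$. So Lemma 2 gives $\gamma_e(P^*)\le\overline\rho_e$ for all $e$, and (1) concludes.

(b) Let $e(P)$ be the first edge, in a fixed order, that maximizes $\gamma_e(P)$. If the leading set has $v_J<\varepsilon$, then $\rho(\mathcal G,\mathcal A)^l\le\overline\rho_{e(P^J)}$ by the above. In that case (6) can fail only if $e(P^J)$ was never drawn.

For a fixed $J$, the event $v_J<\varepsilon$ has probability $\varepsilon^d$. Given the samples in $J$, the other samples all miss $e(P^J)$ with probability $(1-1/|\mathcal E|)^{N-d}$. Summing over $J$ gives $\eta$.

For the last assertion we may assume $\varepsilon|\mathcal E|<1$, since otherwise the bound is infinite. Then $\eta\le\binom Nd\varepsilon^d(1-\varepsilon)^{N-d}$. The failure probability is therefore at most the sum in (5) extended to $j=d$. This sum is $1-\Phi(\varepsilon;d+1,N-d)=\beta$. ∎

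**Remark 1 (comparison with [1, Theorem 1]).**

*The violation level.* The level is printed in [1] as $\Phi^{-1}(1-\beta;d-1,N)$. The parameters $(d-1,N)$ are carried over from [2, Theorem 6], where they index the binomial sum (5). That is the level we use, and it is also the one written out in [10, Lemma 21]. If they are read as beta parameters, the theorem is false (Appendix A).

*The optimizer.* The argument in [1] treats $\max_u\|P_u\|_F$ as strongly convex, which fails when there are several nodes. The third entry of (3) selects one solution. It changes nothing when the program of [1] has a unique solution.

*Unobserved edges.* The statement in [1] is (6) with confidence $1-\beta$. The argument there yields the edgewise inequalities of part (a). To pass from its equation (42) to (43), it then bounds every $\overline\rho_e$ by the maximum over observed edges. This step is not justified when an edge is missing from the sample, and part (b) accounts for that event.

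Since $\overline\rho_e$ depends only on $(s(e),t(e))$, the two maxima agree as soon as every pair of nodes joined by an edge has been observed. In particular, they always agree for a graph with one node. For several nodes, we do not prove (6) with both the level (5) and $\eta=0$, and we do not know whether it holds in general. For the networked control example of [1], where $d=9$ and $|\mathcal E|=5$ at $l=1$, taking $N=1000$ and $\beta=0.05$ gives $\eta<10^{-90}$.

## 4 Stability guarantees from continuous states

Suppose now that the nodes are not observed. A sample is $(x,\sigma,w)$, where the word $\sigma$ is uniform on $\mathcal L_l$ and the rest is as before. One sees only $x$ and $A_\sigma x+w$, where $A_\sigma$ is the product along $\sigma$. Let $\lambda^*$ and $P^*$ solve the sampled program with a single matrix, so that $d=n(n+1)/2$. We recover [1, Theorem 2], with the level (5).

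**Theorem 2.** *Under Assumption 1, let $N\ge n(n+1)/2$ and $\beta\in(0,1)$. With probability at least $1-\beta$,*
$$\rho(\mathcal G,\mathcal A)^l\le\frac{(\lambda^*)^l+W\sqrt{\lambda^{\max}(P^*)/\lambda^{\min}(P^*)}}{\delta\big(\varepsilon(\beta,N)\,|\mathcal L_l|\,\kappa(P^*)/2\big)}.$$

*Proof.* The edgewise inequalities of Theorem 1(a) were proved for an arbitrary finite family of edges and matrices. Apply them to one node carrying a loop $A_\sigma$ for each $\sigma\in\mathcal L_l$. With probability at least $1-\beta$, the right side then bounds the operator norm of every $A_\sigma$ with respect to $\|\cdot\|_{P^*}$. Now use (1) with $P_u=P^*$ for all $u$. ∎

## 5 Conclusions

The guarantee follows from a count of parameters, a count of leading sets and the volume of one cone. The first count uses the density of the noise, so our proof does not cover noise-free data. It remains to decide whether the term $\eta$ in Theorem 1(b) can be removed for graphs with several nodes.

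## Appendix A. The literal violation level is too small

We show that (6) can hold with probability less than $1-\beta$ when $\varepsilon=\Phi^{-1}(1-\beta;d-1,N)$ and $\beta$ is close to one.

Take $n=2$, $l=1$, $N=d=3$ and any fixed $C\ge2$. The graph has one node and three loops, with matrices $A_j=u_{j+1}u_j^T$. Here $u_1,u_2,u_3$ are pairwise non-parallel unit vectors, and indices are taken modulo 3. Since $A_3A_2A_1u_1=u_1$, the CJSR is at least one.

Let $\varepsilon\to0$, and let the noise be uniform on the disc of radius $W=\varepsilon^2$. All implicit constants below depend only on $C$ and the $u_j$. The literal statement asserts that (6) has probability at least $\Phi(\varepsilon;2,3)\sim6\varepsilon^2$. We show that this probability is $O(\varepsilon^3)$.

In the plane, $\delta(y)=\cos(\pi y)$ for $y<1/2$, and $\kappa(P^*)\le\sqrt C$. Hence (6) forces
$$\lambda^*\ge1-O(\varepsilon^2).\tag{7}$$

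Let $g$ be the minimum of $1-(u_3^Tx_i)^2$ over the samples on loop 3, with $g=1$ if there are none. The matrices $u_ju_j^T$ are linearly independent. So there is a symmetric $M$ for which the numbers $m_j=u_j^TMu_j$ satisfy $m_1>m_2>m_3$. After adding a multiple of $I$ and rescaling, we may assume $0\preceq M\preceq I$.

For a small constant $\theta>0$, the matrix $P=I+\theta gM$ belongs to $\mathcal X$. For $j=1,2$, the Cauchy–Schwarz inequality gives
$$\frac{\|A_jx\|_P^2}{\|x\|_P^2}\le(u_j^TP^{-1}u_j)(u_{j+1}^TPu_{j+1})=1-\theta g\,(m_j-m_{j+1})+O(\theta^2g^2).$$
For the samples on loop 3, the corresponding ratio is at most $(1-g)(1+\theta g)$. The noise changes each $q(\xi_i,P)$ by $O(\varepsilon^2)$. Fixing $\theta$ small enough, we obtain
$$\lambda^*\le1-\theta' g+O(\varepsilon^2)$$
for a constant $\theta'>0$.

By (7), $g=O(\varepsilon^2)$. Thus some sample on loop 3 has its state within $O(\varepsilon)$ of $\pm u_3$. The same argument applies to loops 1 and 2. With three samples, these three requirements are met with probability $O(\varepsilon^3)$, as claimed. ∎
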